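\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\St}{\operatorname{St}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\PF}{\mathsf{PF}}
\newcommand{\PL}{\mathsf{PL}}

\title{How much of the Stiefel manifold does\\ the polar factor retraction reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse retraction can only be applied to points in the image of the retraction. We determine the share of the Stiefel manifold $\St(n,p)$, $2\le p<n$, that this image occupies. It is $1$ for the Cayley retraction, $1/2$ for the polar-light retraction of Jensen and Zimmermann, and $2^{-p}$ for the QR retraction. For the classical polar factor retraction it is $\exp(-\kappa p^2+O(p\log p))$, uniformly in $n$, where $\kappa>1/18$ is an explicit function of $p/(n-p)$. This extends the recently found stability exponent of Gaussian matrices to all square truncations of random orthogonal matrices. It follows that an atlas of polar factor charts needs at least $\exp(\kappa p^2-O(p\log p))$ base points, whereas $2np$ polar-light charts suffice.

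For $n\ge2p$ and large $p$, we also prove that the inverse polar factor retraction has norm at least $\sqrt n\,e^{c\sqrt p}$ on most of its domain. The inverse polar-light retraction has norm $O(\sqrt{np})$ on most of its own domain.
\end{abstract}

\section{Introduction}
To interpolate or average orthonormal frames, one pulls the data back to a tangent space of the Stiefel manifold $\St(n,p)$ with an inverse retraction. Four retractions are commonly considered for this purpose:
\begin{enumerate}
\item[(1)] the polar factor retraction \cite{AMS}, which is inverted by solving a Lyapunov equation \cite{KFT},
\item[(2)] the QR retraction \cite{AMS}, which is inverted by solving $p$ linear systems \cite{KFT},
\item[(3)] the Cayley retraction, which has a rational inverse \cite{ZhuSato},
\item[(4)] the polar-light retraction of Jensen and Zimmermann \cite{JZ}, a modification of (1) with a closed-form inverse.
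\end{enumerate}
The maps (1) and (4) agree to second order at the base point. Yet in an interpolation experiment in \cite[Section 4.4]{JZ}, the inverse of (1) returned unusually long tangent vectors, and it is suggested there that it degenerates sooner than the inverse of (4). Neighborhoods on which (3) and (4) can safely be inverted are constructed in \cite{JZ2}. A worst-case radius does not separate (1) from (4), however: the largest geodesic ball about the base point inside the image is the same for both (Remark~\ref{rem:radius}).

We therefore ask: \emph{on what fraction of the manifold does the inverse exist, and how large is it at a typical point where it does?} The answers are as follows.
\begin{itemize}
\item For $2\le p<n$, the images of (3), (4) and (2) have relative volume $1$, $\frac12$ and $2^{-p}$. This is elementary. The image of (1) has relative volume $\exp(-\kappa p^2+O(p\log p))$, uniformly in $n$ (Theorem~\ref{thm:volume}). The rate $\kappa$ is given by a formula. It exceeds $1/18$, tends to $0.0773\ldots$ as $p/n\to0$, and tends to $0.1308\ldots$ as $p/n\to1$.
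\item The number of polar factor charts needed to cover $\St(n,p)$ is $e^{\kappa p^2}$, up to a factor $n\,e^{O(p\log p)}$. At most $2np$ polar-light charts are needed (Corollary~\ref{cor:atlas}).
\item For $n\ge2p$ and large $p$, the inverse of (1) has norm at least $\sqrt n\,e^{c\sqrt p}$ on all but a fraction $e^{-c\sqrt p}$ of its domain. The typical norm of the inverse of (4) is $O(\sqrt{np})$ (Theorem~\ref{thm:size}).
\end{itemize}

The volume for (1) is the probability that a $p\times p$ corner of a Haar orthogonal matrix has all its eigenvalues in the right half-plane. For Gaussian matrices, the corresponding equilibrium problem was studied by Armstrong, Serfaty and Zeitouni \cite{ASZ}. It was solved recently, also for elliptic Gaussian ensembles, in \cite{G1,G2,G3}, and \cite{G3} also makes use of a one-dimensional equilibrium problem. The Gaussian case is the limit $p/n\to0$, and we claim no novelty for the value of $\kappa$ there. For truncations, the eigenvalue laws are known \cite{ZS,KSZ}, as is a large deviation principle in the unitary case \cite{PR}. We know of no earlier evaluation of the half-plane rate. Our evaluation rests on an exact identity between truncated unitary matrices and the Meixner--Pollaczek ensemble (Lemma~\ref{lem:hankel}).

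\emph{Organization:} Section~\ref{sec:background} collects the formulas and the results that we quote. Section~\ref{sec:volume} treats the volume of the images and Section~\ref{sec:size} the size of the inverses. Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}
Throughout, $2\le p<n$ and
\[
L=n-p,\qquad \gamma=L/p,\qquad \delta=\sqrt{p/n}=(1+\gamma)^{-1/2}.
\]
Unless stated otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ are absolute. The invariant probability measure on $\St(n,p)=\{V\in\R^{n\times p}\mid V^TV=I\}$ is denoted by $\vol$.

Fix a base point $U$ with orthogonal completion $U_\perp$. A tangent vector at $U$ has the form $\xi=UA+U_\perp B$ with $A^T=-A$. The retractions are \cite{JZ}
\begin{align*}
R_U^{\PF}(\xi)&=(U+\xi)(I+\xi^T\xi)^{-1/2},\\
R_U^{\PL}(\xi)&=(Ue^A+U_\perp B)(I+B^TB)^{-1/2},\\
R_U^{\mathsf{Cay}}(\xi)&=-U+(2U+U_\perp B)\bigl(I-\tfrac12A+\tfrac14B^TB\bigr)^{-1},
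\end{align*}
and $R_U^{\mathsf{QR}}(\xi)$, the orthonormal factor in the QR decomposition of $U+\xi$ with positive diagonal. The polar-light chart is the inverse of the restriction of $R_U^{\PL}$ to $\|A\|_2<\pi$. Its domain is denoted by $\mathcal B_U$.

\subsection{Truncated orthogonal matrices}
If $V$ has law $\vol$, then $T=U^TV$ is distributed as a $p\times p$ corner of a Haar matrix in $O(n)$. For $a+b\le N$, an $a\times b$ corner $X$ of a Haar matrix in $O(N)$ has density \cite[Section 3.8]{For}
\begin{equation}\label{eq:corner}
\mathrm{const}\cdot\det(I-X^TX)^{(N-a-b-1)/2},\qquad \|X\|_2<1 .
\end{equation}

Let $\D$ be the open unit disc, $\D_+=\{z\in\D\mid\re z\ge0\}$, and $\rho=\rho(z)=1-|z|^2$. Write $\Delta$ for the Vandermonde determinant. For a weight $h$ on a set $K$, both invariant under complex conjugation, put
\begin{align*}
Z_2(h,K)&=\int_{K^p}|\Delta(z)|^2\prod_{j=1}^p h(z_j)\,dz_j,\\
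Z_1(h,K)&=\sum_{k+2l=p}\frac1{k!\,l!}\int_{(K\cap\R)^k\times K^l}|\Delta(x,z,\bar z)|\prod_{i=1}^k h(x_i)^{1/2}dx_i\prod_{j=1}^l h(z_j)\,dz_j .
\end{align*}
Here $dz$ is area measure, except that we also use $Z_2$ with $K=\R$ and length measure.

By \cite{KSZ}, see also \cite[(1.10), (1.14)]{FIK}, the law of the eigenvalues of $T$ is the normalization of the measure that defines $Z_1(g,\D)$. The weight is $g(z)=|1-z^2|^{-1}$ for $L=1$ and
\begin{equation}\label{eq:g}
g(z)=(L-1)|1-z^2|^{L-2}\int_{2|\im z|/|1-z^2|}^1(1-u^2)^{(L-3)/2}\,du\qquad\text{for }L\ge2.
\end{equation}
For a corner of a Haar matrix in $U(n)$, the same holds with $Z_2(\rho^{L-1},\D)$ \cite{ZS}.

\subsection{Logarithmic energy}
For a compactly supported measure $\mu$ and a function $Q$ on $K\subset\C$, let
\[
P_\mu(z)=\int\log\frac1{|z-w|}\,d\mu(w),\qquad \cI(\mu)=\int P_\mu\,d\mu,\qquad \cI_Q(\mu)=\cI(\mu)+\int Q\,d\mu .
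\]
Let $\cE(Q,K)$ be the infimum of $\cI_Q$ over probability measures with compact support in $K$. We use three standard facts.
\begin{enumerate}
\item[(P1)] For compactly supported probability measures of finite energy, $\cI(\mu-\nu)\ge0$ \cite[Lemma I.1.8]{ST}. Hence $\cI$ is convex. The Fourier representation of $\cI$ and the Cauchy--Schwarz inequality give $|\int f\,d(\mu-\nu)|^2\le\frac1{2\pi}\cI(\mu-\nu)\int|\nabla f|^2$ for Lipschitz $f$ with compact support.
\item[(P2)] Let $K=\R$ or $K=\D_+$, and let $Q$ be continuous and such that $Q-2\log(1+|z|)$ has compact sublevel sets in $K$. Then $\cE(Q,K)$ is attained by a unique measure $\mu$. There is a constant $F$ with $2P_\mu+Q\ge F$ quasi-everywhere on $K$ and $2P_\mu+Q\le F$ on the support of $\mu$ \cite[Theorem I.1.3]{ST}.
\item[(P3)] If moreover $K=\R$ and $Q$ is convex, then the support is an interval \cite[Theorem IV.1.10]{ST}.
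\end{enumerate}

\section{The volume of the image}\label{sec:volume}
Each of the four images is described by the matrix $T=U^TV$.

\begin{lemma}\label{lem:images}
A point $V\in\St(n,p)$ lies in the image of
\begin{enumerate}
\item[(a)] $R_U^{\mathsf{Cay}}$ if and only if $\det(I+T)\ne0$,
\item[(b)] $R_U^{\PL}$ if and only if $\det T>0$,
\item[(c)] $R_U^{\mathsf{QR}}$ if and only if all leading principal minors of $T$ are positive,
\item[(d)] $R_U^{\PF}$ if and only if all eigenvalues of $T$ have positive real part.
\end{enumerate}
The first three images have volume $1$, $\frac12$ and $2^{-p}$, and $\vol(\mathcal B_U)=\frac12$.
\end{lemma}

\begin{proof}
(a) On the image, $I+T=2(I-\frac12A+\frac14B^TB)^{-1}$. Conversely, if $F=(I+T)^{-1}$ exists, then $2UF^T+2VF-2U$ is a preimage \cite{ZhuSato}. The eigenvalues of $T$ lie in $\D$ almost surely.

(b) On the image, $T=e^A(I+B^TB)^{-1/2}$. Conversely, let $T=OH$ be the polar decomposition, with $O=e^A\in SO(p)$, and put $B=U_\perp^TVH^{-1}$. Then $I+B^TB=H^{-2}$, so $UA+U_\perp B$ is a preimage. One can take $\|A\|_2<\pi$ exactly when $-1$ is not an eigenvalue of $O$. For uniform $V$, the factor $O$ is Haar distributed on $O(p)$. This gives both volumes.

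(c) The condition is that $VR-U$ be tangent for an upper triangular $R$ with positive diagonal, that is, $TR+R^TT^T=2I$. For the leading $k\times k$ blocks, $T_kR_k-I$ is then skew-symmetric, so $\det T_k\det R_k>0$. This proves necessity. If all $\det T_k$ are positive, the equation can be solved column by column \cite{KFT}, and the same inequality gives $\det R_k>0$ for all $k$. Sign changes of the columns of $V$ permute the $2^p$ sign patterns of the minors transitively.

(d) The condition is that $\xi=VS-U$ be tangent for a symmetric positive definite $S$. As in \cite{KFT}, this means
\begin{equation}\label{eq:lyap}
TS+ST^T=2I,\qquad\text{and then}\quad S^2=I+\xi^T\xi .
\end{equation}
The claim is now Lyapunov's theorem.
\end{proof}

We write $\mathcal P_U$ for the image of $R_U^{\PF}$.

\begin{remark}\label{rem:radius}
Suppose that the geodesic distance from $U$ to $V$ under the Euclidean metric is less than $\pi/2$. Then $Ux$ and $Vx$ form an acute angle for every $x\neq0$, so $T+T^T$ is positive definite and $V\in\mathcal P_U$. Also $V\in\mathcal B_U$, since $Ox=-x$ would give $x^TTx=-x^THx<0$. Turning one column of $U$ by $\pi/2$ into the range of $U_\perp$ makes $T$ singular. Hence the largest open ball about $U$ has radius $\pi/2$ in both $\mathcal P_U$ and $\mathcal B_U$.
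\end{remark}

To state the volume of $\mathcal P_U$, define two convex functions on $\R$,
\[
v(s)=s\arctan s-\tfrac12\log(1+s^2),\qquad
\tilde v(s)=\begin{cases}v(s),&s\ge0,\\ 2v(s),&s<0.\end{cases}
\]
Let $\langle\cdot\rangle$ be the mean over $\theta\in[0,\pi]$. For $f\in\{v,\tilde v\}$ and $\tau,t>0$, put
\begin{equation}\label{eq:kappa}
\ell_f(\tau)=\min_{a\in\R,\ r>0}\Bigl(\langle f(a+r\cos\theta)\rangle-2\tau\log\frac r2\Bigr),\qquad
\kappa(t)=\frac1{2t^2}\int_0^t\bigl(\ell_{\tilde v}(\tau)-\ell_v(\tau)\bigr)\,d\tau .
\end{equation}
The minimization is a convex problem in two variables.

\begin{theorem}\label{thm:volume}
There is an absolute constant $C$ such that, for all $2\le p<n$,
\begin{equation}\label{eq:main}
\Bigl|\log\vol(\mathcal P_U)+\kappa\Bigl(\frac p{n-p}\Bigr)p^2\Bigr|\le Cp\log p .
\end{equation}
For all $t>0$ we have $\frac1{18}<\frac18\log\frac85\le\kappa(t)\le\frac12\log\frac32$. If $\omega=4.4934\ldots$ is the least positive solution of $\tan\omega=\omega$, then
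\[
\lim_{t\to0}\kappa(t)=\frac14\log\frac{\omega^3}{\pi(1+\omega^2)}=0.0773\ldots,\qquad
\lim_{t\to\infty}\kappa(t)=\frac14\log\frac{27}{16}=0.1308\ldots
\]
\end{theorem}

The proof compares $\vol(\mathcal P_U)=Z_1(g,\D_+)/Z_1(g,\D)$ with its unitary analogue
\[
\Pi=Z_2(\rho^{L-1},\D_+)/Z_2(\rho^{L-1},\D).
\]
Both are governed by the same planar energy. We do not have to minimize that energy, because $\Pi$ has an exact expression on the real line.

\subsection{An exact reduction to the real line}
For $w\in\R$ let
\[
m(w)=\frac{2^{L-1}}{\pi L!}\Bigl|\Gamma\Bigl(\frac{L+1+iw}2\Bigr)\Bigr|^2,\qquad
\Psi(w)=L\,m(w)\int_0^{\pi/2}e^{wu}\cos^{L-1}u\,du .
\]
The function $m$ is a Meixner--Pollaczek weight. Two classical integrals \cite[(9.7.2)]{KLS}, \cite[(5.12.5)]{DLMF} read
\begin{equation}\label{eq:classical}
\int_\R e^{w\zeta}m(w)\,dw=\sec^{L+1}\zeta\quad\bigl(|\re\zeta|<\tfrac\pi2\bigr),\qquad
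\int_{-\pi/2}^{\pi/2}e^{wu}\cos^{L-1}u\,du=\frac1{L\,m(w)} .
\end{equation}
The next proof takes a Fourier transform along the hyperbolic translations that preserve $\D_+$. This is the known way to diagonalize Bergman--Toeplitz operators with that symmetry \cite{Vas}. The additional point is that the transform preserves polynomial degree.

\begin{lemma}\label{lem:hankel}
We have $\Pi=Z_2(m\Psi,\R)/Z_2(m,\R)$. Moreover, with $w_-=\max(-w,0)$,
\begin{equation}\label{eq:weights}
\sqrt L\,m(w)\asymp e^{-Lv(w/L)},\qquad
\sqrt L\,m(w)\Psi(w)\asymp\frac{e^{-L\tilde v(w/L)}}{1+w_-/\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
By Andr\'eief's identity, $\Pi$ is the ratio of the Gram determinants over $\D_+$ and $\D$, with weight $\rho^{L-1}$, of any basis of the polynomials of degree less than $p$. We choose the basis $q_0,\dots,q_{p-1}$ given by
\[
F_k(\zeta):=\frac{d^k}{d\zeta^k}\sec^{L+1}\zeta=q_k(\tan\zeta)\sec^{L+1}\zeta .
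\]
Since $q_{k+1}=(1+z^2)q_k'+(L+1)zq_k$, the degree of $q_k$ is exactly $k$.

The map $z=\tan\zeta$, $\zeta=x+iy$, sends the strip $|x|<\pi/4$ conformally onto $\D$, and sends $0\le x<\pi/4$ onto $\D_+$. We have $\rho=|\sec\zeta|^2\cos2x$, and the Jacobian is $|\sec\zeta|^4$. By \eqref{eq:classical}, $F_k(\zeta)=\int w^ke^{w\zeta}m(w)\,dw$. Plancherel's theorem in $y$ gives
\begin{align*}
\int_{\D_+}q_j\overline{q_k}\,\rho^{L-1}dz
&=\int_0^{\pi/4}\cos^{L-1}(2x)\int_\R F_j\overline{F_k}\,dy\,dx\\
&=2\pi\int_\R w^{j+k}m(w)^2\int_0^{\pi/4}e^{2wx}\cos^{L-1}(2x)\,dx\,dw
=\frac\pi L\int_\R w^{j+k}m\Psi\,dw .
\end{align*}
Over $\D$, the same computation and \eqref{eq:classical} give $\frac\pi L\int w^{j+k}m\,dw$. Andr\'eief's identity on $\R$ proves the first claim.

Stirling's formula gives $|\Gamma(b+\frac12)|\asymp|b^be^{-b}|$ on $\re b\ge\frac12$. For $b=(L+iw)/2$ we have $|b^be^{-b}|^2=(L/2e)^Le^{-Lv(w/L)}$, which proves the estimate for $m$. For $w\ge0$, \eqref{eq:classical} shows that $\frac12\le\Psi(w)\le1$. For $w<0$,
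\[
\int_0^{\pi/2}e^{wu}\cos^{L-1}u\,du\asymp(\sqrt L+|w|)^{-1}.
\]
For the upper bound, drop either factor of the integrand. For the lower bound, restrict to $u\le(\sqrt L+|w|)^{-1}$. This proves \eqref{eq:weights}.
\end{proof}

\subsection{A uniform estimate for the partition functions}
The following lemma is a quantitative form of the usual large deviation argument \cite{BZ}. Spreading out ordered points is a device that also appears in \cite{MM}. Convexity makes the constants independent of $n$.

\begin{lemma}\label{lem:gas}
Let $K=\R$, or let $K\subset\C$ be convex, invariant under conjugation, and contain the disc $|z-\frac12|\le\frac14$. Put $\mathbb B=\{z\in K\mid|z-\frac12|\le\frac14\}$. Let $Q\ge0$ be continuous and convex on $K$, and let $Q$ and the weight $h$ be invariant under conjugation. Suppose that, for some $C_0$,
\[
Q\le C_0\ \text{on }\mathbb B,\quad Q(z)\ge\frac{|z|}{C_0}-C_0,\quad
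h(z)\ge\frac{e^{-pQ(z)}}{(p+p|z|)^{C_0}},\quad \int_Khe^{(p-1)Q}\le p^{C_0}.
\]
Write $\cE=\cE(Q,K)$. The following hold with constants that depend only on $C_0$.
\begin{enumerate}
\item[(a)] $\log Z_2(h,K)=-p^2\cE+O(p\log p)$.
\item[(b)] If $K$ is planar and also $\int_{K\cap\R}(he^{(p-1)Q})^{1/2}dx\le p^{C_0}$, then $\log Z_1(h,K)=-\frac12p^2\cE+O(p\log p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Upper bounds.} For $z\in K^p$ let
\[
H(z)=\sum_{i\ne j}\log\frac1{|z_i-z_j|}+(p-1)\sum_jQ(z_j).
\]
Number the points so that $\re z_1\le\dots\le\re z_p$. Cut $[\frac14,\frac12]$ into $p$ consecutive intervals $J_1,\dots,J_p$ of equal length. Let $\sigma_j$ be the uniform probability measure on the segment
\begin{equation}\label{eq:smear}
\bigl(1-\tfrac1p\bigr)z_j+\tfrac1pJ_j\subset K,\qquad\text{and put}\quad\mu_z=\tfrac1p\textstyle\sum_j\sigma_j .
\end{equation}
By the ordering, the $i$th and $j$th segments are at distance at least $(1-\frac1p)|z_i-z_j|$. Also $\cI(\sigma_j)=\log(4p^2)+\frac32$, and convexity gives $\int Q\,d\sigma_j\le(1-\frac1p)Q(z_j)+C_0/p$. Therefore
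\begin{equation}\label{eq:fekete}
p^2\cE\le p^2\cI_Q(\mu_z)\le H(z)+Cp\log p .
\end{equation}
The integrand of $Z_2$ is $e^{-H}$ times a factor $he^{(p-1)Q}$ for each point. The integrand of $Z_1$ is $e^{-H/2}$ times a factor $(he^{(p-1)Q})^{1/2}$ for each real point and a factor $he^{(p-1)Q}$ for each conjugate pair. Both upper bounds follow from \eqref{eq:fekete}.

\emph{Lower bounds.} Choose $\mu_0$ with $\cI_Q(\mu_0)\le\cE+1/p$. By (P1) we may take it invariant under conjugation. Let $\mu$ be the law of $(1-\frac1p)Y+\frac1pY'$, where $Y\sim\mu_0$ and $Y'$ is independent and uniform on $\mathbb B$. This is an average of translates of a dilate of $\mu_0$. So (P1) and the convexity of $Q$ give $\cI_Q(\mu)\le\cE+C/p$. The density of $\mu$ is at most $Cp^2$.

The uniform measure on $\mathbb B$ shows that $\cE\le C$. From $|z-w|\le(1+|z|)(1+|w|)$ and the growth of $Q$ we get $\cI(\mu)\ge-\frac12\int Q\,d\mu-C$. Hence $|\cI(\mu)|$, $\int Q\,d\mu$ and $\int|z|\,d\mu$ are bounded. Jensen's inequality for $\mu^{\otimes p}$ yields
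\[
\log Z_2\ge-p(p-1)\cI(\mu)-p^2\int Q\,d\mu-Cp\log p\ge-p^2\cE-C'p\log p .
\]

For $Z_1$, keep the term with $l=\lfloor p/2\rfloor$. Draw $z_1,\dots,z_l$ independently from $\mu$. If $p$ is odd, draw $x_1$ independently and uniformly from $[\frac14,\frac34]$. The density of $\im z_j$ is at most $Cp$, so $\E\log|z_j-\bar z_j|\ge-C\log p$. Also $\E\log|x_1-z_j|\ge-C$ and $\log h(x_1)\ge-Cp$. The remaining $2l(l-1)$ factors of $|\Delta|$ each have expected logarithm $-\cI(\mu)$, because $\mu$ is invariant under conjugation. Jensen's inequality gives
\[
\log Z_1\ge-2l(l-1)\cI(\mu)-lp\int Q\,d\mu-Cp\log p\ge-\tfrac12p^2\cE-C'p\log p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\log\vol(\mathcal P_U)=-\frac12p^2\bigl(\cE(\gamma\tilde v,\R)-\cE(\gamma v,\R)\bigr)+O(p\log p)$.
\end{lemma}

\begin{proof}
The ratios of partition functions below do not change if the variables are rescaled or the weights are multiplied by a common constant.

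\emph{Step 1: the plane.} Take $K=\delta^{-1}\D$ or $K=\delta^{-1}\D_+$, and $Q(z)=-\gamma\log\rho(\delta z)$. This function is convex, is at most $9/7$ on $\mathbb B$, and is at least $|z|^2-1$ on $K$. We use
\[
\gamma^{-1}\le p,\qquad \gamma^{-1}\le(p+1)\delta^2,\qquad (L+1)^{-1}\le\delta^2\le p/L .
\]
The weight $\rho(\delta z)^{L-1}$ satisfies the hypotheses of Lemma~\ref{lem:gas}(a), since $\int_\D\rho^{\gamma-1}=\pi/\gamma$.

To treat $g$, note that $|1-z^2|^2=\rho^2+4(\im z)^2$. The substitution $\rho X=|1-z^2|\sqrt{1-u^2}$ in \eqref{eq:g} gives
\[
g(z)=\rho^{L-1}\,\E\Bigl[\bigl(4(\im z)^2+\rho^2(1-X^2)\bigr)^{-1/2}\Bigr],
\]
where $X$ has density $(L-1)x^{L-2}$ on $[0,1]$, and $X=0$ if $L=1$. We have $\E[1-X^2]=2/(L+1)$ and $\E[(1-X^2)^{-1/2}]=\sqrt\pi\,\Gamma(\frac{L+1}2)/\Gamma(\frac L2)\le2\sqrt L$. Using Jensen's inequality for the lower bound, we obtain
\[
\frac{\rho^L}{2(|z|+\delta)}\le g(z)\le\frac{2\sqrt L\,\rho^{L-1}}{|1-z^2|}.
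\]
The mean of $|1-z^2|^{-1}$ over a circle $|z|=r$ is $\sum_k\binom{-1/2}k^2r^{4k}\le1-\log\rho$. Hence
\[
\int_\D\frac{\rho^{\gamma-1}}{|1-z^2|}\,dz\le\pi(\gamma^{-1}+\gamma^{-2})\le Cp^2\delta^2,\qquad
\int_{-1}^1\rho^{\gamma/2-1}dx\le C(\gamma^{-1}+\gamma^{-1/2})\le Cp\delta .
\]
So $h(z)=\delta g(\delta z)$ satisfies the hypotheses of Lemma~\ref{lem:gas}(b) with an absolute $C_0$. Parts (a) and (b) involve the same two energies, and therefore
\[
\log\vol(\mathcal P_U)=\tfrac12\log\Pi+O(p\log p).
\]

\emph{Step 2: the line.} Put $w=\sqrt{pn}\,x$ and $\eta=\sqrt{pn}/L$, and let $Q(x)=\gamma f(\eta x)$ with $f\in\{v,\tilde v\}$. Then $pQ(x)=Lf(w/L)$. Since $f(s)\asymp\min(s^2,|s|)$, we have
\[
Q(\pm1)\asymp\min\bigl(n/L,\sqrt{n/p}\bigr)\in[1,2].
\]
As $Q$ is convex and $Q(0)=0$, the hypotheses on $Q$ hold. By \eqref{eq:weights} and $|w|/\sqrt L\le(p+1)|x|$, the hypotheses on the weight hold for $\sqrt L\,m$ with $f=v$, and for $\sqrt L\,m\Psi$ with $f=\tilde v$. In both cases $\cE(Q,\R)=\cE(\gamma f,\R)+\log\eta$. Lemmas~\ref{lem:hankel} and~\ref{lem:gas}(a) finish the proof.
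\end{proof}

\subsection{Evaluating the rate}
\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\emph{The formula.} We use the Mhaskar--Saff functional \cite[Section IV.1]{ST} and differentiate with respect to the mass, as in \cite{BR}. Fix $f\in\{v,\tilde v\}$. For arbitrary $\gamma=1/t>0$ put $E(\gamma)=\cE(\gamma f,\R)$. Let $\nu$ and $F$ be the minimizer and the constant of (P2). Integration against $\nu$ gives $F=2E(\gamma)-\gamma\int f\,d\nu$.

The potential of the arcsine measure of $[a-r,a+r]$ is at most $-\log(r/2)$, with equality on that interval. Integrating (P2) against this measure gives
\[
F\le\gamma\langle f(a+r\cos\theta)\rangle-2\log(r/2).
\]
By (P3) we can take the interval to be the support of $\nu$, and then equality holds. Thus $tF=\ell_f(t)$.

The function $E$ is an infimum of affine functions. It is therefore concave and locally Lipschitz, and $E'(\gamma)=\int f\,d\nu$ almost everywhere. It follows that
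\[
\frac d{dt}\bigl(t^2E(1/t)\bigr)=tF=\ell_f(t)\quad\text{almost everywhere}.
\]
For $\gamma\ge1$ we have $E(1)\le E(\gamma)\le\log\gamma+C$, by testing with the uniform measure on $[0,1/\gamma]$. Hence $t^2E(1/t)\to0$ as $t\to0$, and $t^2E(1/t)=\int_0^t\ell_f$. With Lemma~\ref{lem:compare}, this proves \eqref{eq:main}.

\emph{The bounds.} Let $\Phi_f(r)=\min_a\langle f(a+r\cos\theta)\rangle$. The minimum is attained with $|a|\le r$, and at $a=0$ for $f=v$. Put $G(x)=\langle(\cos\theta-x)_+\rangle$. For $x=\cos\varphi$, $0<\varphi<\pi$, we have
\[
\pi G=\sin\varphi-\varphi\cos\varphi,\qquad \pi G'=-\varphi,\qquad
\frac{GG''}{G'^2}=\frac{1-\varphi\cot\varphi}{\varphi^2}\ge\frac13 .
\]
So $G^{2/3}$ is convex on $[-1,\infty)$. For $b\ge0$ and $|a|\le r$, write $G_\pm=G((b\pm a)/r)$. Convexity and H\"older's inequality give
\[
2G(b/r)^{2/3}\le G_-^{2/3}+G_+^{2/3}\le(5/4)^{1/3}(G_-+2G_+)^{2/3}.
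\]
Since $v(s)=\int_0^\infty(|s|-b)_+\frac{db}{1+b^2}$, it follows that
\[
\langle\tilde v(a+r\cos\theta)\rangle=r\int_0^\infty\frac{G_-+2G_+}{1+b^2}\,db
\ge\sqrt{8/5}\;r\int_0^\infty\frac{2G(b/r)}{1+b^2}\,db=\sqrt{8/5}\,\Phi_v(r).
\]
The choice $a=0$ gives $\Phi_{\tilde v}\le\frac32\Phi_v$. For $\lambda\ge1$ we have $\lambda v(s)\le v(\lambda s)\le\lambda^2v(s)$. Hence
\[
\Phi_v\bigl((8/5)^{1/4}r\bigr)\le\Phi_{\tilde v}(r)\le\Phi_v(3r/2).
\]
By \eqref{eq:kappa}, this gives $\frac\tau2\log\frac85\le\ell_{\tilde v}(\tau)-\ell_v(\tau)\le2\tau\log\frac32$, and the bounds on $\kappa$ follow.

\emph{The limits.} Let $\tau\to0$ and $d=2$, or let $\tau\to\infty$ and $d=1$. Then $\tau^{-1}f(\tau^{1/d}s)$ converges to a function $f_0$ that is positively homogeneous of degree $d$. For $f=v$ it is $s^2/2$ or $\pi|s|/2$, respectively. Rescale $(a,r)$ by $\tau^{1/d}$ in \eqref{eq:kappa}, divide by $\tau$, and drop the term $-\frac2d\log\tau$, which is the same for both $f$. The resulting convex objectives converge locally uniformly to a function with compact sublevel sets, so their minima converge. With $A_f=\min_a\langle f_0(a+\cos\theta)\rangle$ we get
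\[
\frac{\ell_{\tilde v}(\tau)-\ell_v(\tau)}\tau\to\frac2d\log\frac{A_{\tilde v}}{A_v},
\qquad\text{and hence}\qquad\kappa(t)\to\frac1{2d}\log\frac{A_{\tilde v}}{A_v}.
\]
Put $a=\cos\varphi$. For $d=2$, the ratio $A_{\tilde v}/A_v$ is the minimum of
\[
\tfrac2\pi\bigl((\pi+\varphi)(\cos^2\varphi+\tfrac12)-\tfrac32\sin\varphi\cos\varphi\bigr).
\]
It is attained at $\tan\varphi=\pi+\varphi=\omega$ and equals $\omega^3/(\pi(1+\omega^2))$. For $d=1$, the ratio is the minimum of $\frac\pi2(a+3G(a))$. It is attained at $\varphi=\pi/3$ and equals $3\sqrt3/4$.
\end{proof}

\begin{remark}
For $n=2p+1$ the density \eqref{eq:corner} of $T$ is constant. Since $\kappa$ is locally Lipschitz, the stable matrices make up a fraction $\exp(-\kappa(1)p^2+O(p\log p))$ of the spectral-norm unit ball of $\R^{p\times p}$.
\end{remark}

\subsection{The number of charts in an atlas}
Let $N^{\PF}$ and $N^{\PL}$ be the least numbers of sets $\mathcal P_U$ and $\mathcal B_U$, respectively, that cover $\St(n,p)$.

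\begin{corollary}\label{cor:atlas}
For $2\le p<n$ and $\kappa=\kappa(p/(n-p))$,
\[
e^{\kappa p^2-Cp\log p}\le N^{\PF}\le n\,e^{\kappa p^2+Cp\log p},\qquad N^{\PL}\le2np .
\]
\end{corollary}

\begin{proof}
Let $\varepsilon=\vol(\mathcal P_U)\le\frac12$. Clearly $N^{\PF}\ge1/\varepsilon$. By Lemma~\ref{lem:images}, $V\in\mathcal P_U$ if and only if $U\in\mathcal P_V$. So we need a set of base points that meets every $\mathcal P_V$. By the Routh--Hurwitz criterion, membership in $\mathcal P_V$ is decided by $p$ polynomial inequalities of degree at most $p^2$ in the $np$ entries of $V$. A class defined by $s$ inequalities of degree $d$ in $k$ parameters has VC dimension at most $2k\log_2(8eds)$ \cite{GJ}. Here this is $O(np\log p)$. In a class of VC dimension $D$, all members of measure at least $\varepsilon$ can be met by $O(D\varepsilon^{-1}\log\varepsilon^{-1})$ points \cite{BEHW}. Theorem~\ref{thm:volume} now gives both bounds on $N^{\PF}$.

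Let $U'$ be $U$ with its first column negated, and call $(U,V)$ bad if $V\notin\mathcal B_U\cup\mathcal B_{U'}$. The bad pairs form a semialgebraic set. For fixed $V$, the bad $U$ form a null set, by Lemma~\ref{lem:images} and invariance. Let $d=\dim\St(n,p)<np$, and let $\mathcal Z$ be a semialgebraic set of dimension $k$ that is still to be covered. The bad pairs with $V\in\mathcal Z$ have dimension at most $k+d-1$. Hence, for some $U$, the set $\mathcal Z\setminus(\mathcal B_U\cup\mathcal B_{U'})$ has dimension less than $k$. After $d+1$ such steps nothing is left.
\end{proof}

\section{The size of the inverse}\label{sec:size}
We now draw $V$ uniformly from the set on which the inverse retraction exists.

\begin{theorem}\label{thm:size}
\leavevmode
\begin{enumerate}
\item[(a)] There are absolute constants $c,p_0>0$ with the following property. If $p\ge p_0$, $n\ge2p$ and $V$ is uniform on $\mathcal P_U$, then with probability at least $1-e^{-c\sqrt p}$,
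\[
\|(R_U^{\PF})^{-1}(V)\|_2\ge\sqrt n\,e^{c\sqrt p}.
\]
\item[(b)] If $2\le p<n$, $x>0$ and $V$ is uniform on $\mathcal B_U$, then with probability at least $1-5/x-2e^{-n/2}$,
\[
\|(R_U^{\PL})^{-1}(V)\|_2\le\pi+3x\sqrt{np}.
\]
\end{enumerate}
\end{theorem}

The reason for (a) is that a fixed share of the eigenvalues of $T$ is pressed against the imaginary axis. There they are much closer to each other than the size of the off-diagonal entries of the Schur form.

\subsection{Eigenvalues near the imaginary axis}
\begin{lemma}\label{lem:cluster}
Let $n\ge2p$, let $p$ exceed a suitable absolute constant, and let $V$ be uniform on $\mathcal P_U$. With probability at least $1-e^{-p}$, there is $z_0\in i\R$ with $|z_0|^2\le\frac45$ such that at least $\sqrt p/8$ eigenvalues of $T$ lie within distance $4/\sqrt n$ of $z_0$.
\end{lemma}

\begin{proof}
Let $\mu$ be the minimizer in (P2) for $Q=-\gamma\log\rho$ on $\D_+$. We first show that $\mu$ charges the imaginary axis. Put
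\[
\chi=\frac{\gamma|z|^2}\rho,\qquad d\sigma=\frac{\nabla^2Q}{4\pi}\,dz=\frac{\gamma\,dz}{\pi\rho^2}.
\]
Let $z$ be a point of the support with $\re z>0$, and let $B_s$ be the disc of radius $s$ about $z$. By (P2), the mean of $2P_\mu+Q$ over a small circle about $z$ is at least its value at $z$. By Jensen's formula, this says that
\[
\int_0^r\mu(B_s)\frac{ds}s\le\int_0^r\sigma(B_s)\frac{ds}s\qquad\text{for all small }r.
\]
So $\liminf_{s\to0}\mu(B_s)/\sigma(B_s)\le1$. Differentiation of measures \cite[Lemma 2.13]{Mat} gives $\mu\le\sigma$ on $\{\re z>0\}$. In particular, $\mu(\re z>0,\ \chi\le u)\le u/2$ for all $u>0$.

The dilations $z\mapsto(1-\varepsilon)z$ map $\D_+$ into itself, so they cannot lower $\cI_Q(\mu)$. Letting $\varepsilon\downarrow0$ gives $\int\chi\,d\mu\le\frac12$. With $M=\mu(\re z>0)$ we obtain
\[
\tfrac12\ge\int_0^\infty(M-u/2)_+\,du=M^2,\qquad \mu(\chi>4)\le\tfrac18 .
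\]
Hence the segment $\Sigma=\{z\in\D\cap i\R\mid\chi\le4\}$ satisfies $\mu(\Sigma)\ge1-2^{-1/2}-\frac18>\frac16$. Since $\gamma\ge1$, we have $|z|^2\le4/(\gamma+4)\le\min(4\delta^2,\frac45)$ on $\Sigma$.

Now return to the proof of Lemma~\ref{lem:gas}(b), as applied to $\delta^{-1}\D_+$ in Lemma~\ref{lem:compare}. Configurations with $H>p^2\cE+C_1p\log p$ contribute at most $\exp(-\frac12p^2\cE-(\frac12C_1-C)p\log p)$ to $Z_1$. By the lower bound on $Z_1$, they have probability at most $e^{-p}$ if $C_1$ is large. Consider any other configuration, and let $\nu$ be the measure $\mu_z$ of \eqref{eq:smear}, scaled back by $\delta$. By (P2) and \eqref{eq:fekete},
\[
\cI(\nu-\mu)\le\cI_Q(\nu)-\cI_Q(\mu)\le C\,\frac{\log p}p .
\]
The function $f=(1-\sqrt n\operatorname{dist}(\cdot,\Sigma))_+$ satisfies $\int|\nabla f|^2\le8\sqrt p+\pi$. By (P1),
\[
\int f\,d\nu\ge\tfrac16-Cp^{-1/4}\sqrt{\log p}\ge\tfrac17
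\]
for large $p$. So at least $p/7$ of the segments that carry $\nu$ meet the support of $f$. Each of these lies within $O(\delta/p)$ of its eigenvalue, and $\delta/p=(np)^{-1/2}$. Thus at least $p/7$ eigenvalues lie within $2/\sqrt n$ of $\Sigma$. Cut $\Sigma$ into $\lceil\sqrt p\rceil$ pieces of length at most $4/\sqrt n$. The midpoint of one of them serves as $z_0$.
\end{proof}

\subsection{Growth of the resolvent}
The recursion below is a real counterpart of the product formulas for eigenvector overlaps of complex random matrices \cite{CM,BD,Dub}.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(a) \emph{Step 1: the Schur form.} Bring $T$ to real Schur form, with diagonal blocks $D_1,D_2,\dots$ of orders $b_j\in\{1,2\}$. Its leading principal submatrices are
\[
T_j=\begin{bmatrix}T_{j-1}&N_j\\0&D_j\end{bmatrix},\qquad\text{of order }d_j=b_1+\dots+b_j .
\]
The Jacobian of the real Schur decomposition depends only on the diagonal blocks \cite{Ede}, \cite[(1.6)]{FIK}, and so does the condition $V\in\mathcal P_U$. We condition on these blocks. By \eqref{eq:corner}, the remaining entries have density proportional to $\det(I-T^TT)^{(L-p-1)/2}$. Substitute
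\[
N_j=(I-T_{j-1}T_{j-1}^T)^{1/2}X_j(I-D_j^TD_j)^{1/2}.
\]
A Schur complement gives
\[
\det(I-T_j^TT_j)=\det(I-T_{j-1}^TT_{j-1})\det(I-D_j^TD_j)\det(I-X_j^TX_j).
\]
The Jacobian of the substitution is a constant times $\det(I-T_{j-1}^TT_{j-1})^{b_j/2}$. By downward induction on $j$, the matrix $T_j$ has density proportional to $\det(I-T_j^TT_j)^{(L-d_j-1)/2}$, and the $X_j$ are independent with densities proportional to $\det(I-X_j^TX_j)^{(L-d_j-1)/2}$. Since $d_j\le p\le L$, each $X_j$ is distributed as a corner of a Haar matrix in $O(L)$.

For a complex unit row vector $u$ and a complex unit column vector $u'$, it follows that $\E|uX_ju'|^2=1/L$. Splitting $u$ and $u'$ into real and imaginary parts gives $\E|uX_ju'|^4\le C/L^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\mathbb P\bigl(|uX_ju'|^2\ge1/(2L)\bigr)\ge c_1
\end{equation}
for an absolute constant $c_1>0$.

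\emph{Step 2: the recursion.} Assume the conclusion of Lemma~\ref{lem:cluster}, with $z_0$ chosen as a function of the eigenvalues. Call $D_j$ \emph{close} if it has an eigenvalue $\lambda_j$ with $|\lambda_j-z_0|\le4/\sqrt n$. There are at least $\sqrt p/16$ close blocks. For large $p$, they satisfy $1-|\lambda_j|^2\ge\frac16$.

Let $D_k$ be the first close block. Let $e$ be a unit left eigenvector of $D_k$ for $\lambda_k$, padded with zeros, and put $y=e(T-z_0I)^{-1}$. Write $y_j$ for the $j$th block of this row vector and $y^{(j)}=(y_1,\dots,y_j)$. Define
\[
a_j=\|y^{(j)}\|^2-\|y^{(j)}T_j\|^2=\|y^{(j)}(I-T_jT_j^T)^{1/2}\|^2 .
\]
Then $a_k=(1-|\lambda_k|^2)/|\lambda_k-z_0|^2\ge n/96$. For $j>k$ we have $y^{(j-1)}N_j+y_jD_j=z_0y_j$. Therefore
\[
a_j=a_{j-1}+(1-|z_0|^2)\|y_j\|^2,\qquad
y_j=-\sqrt{a_{j-1}}\;u_jX_j(I-D_j^TD_j)^{1/2}(D_j-z_0I)^{-1},
\]
where $u_j$ is a unit vector that depends only on $X_2,\dots,X_{j-1}$ and the diagonal blocks. In particular, $a_j\ge a_{j-1}$.

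If $D_j$ is close, let $x_j$ be a unit right eigenvector for $\lambda_j$. Then $(I-D_j^TD_j)^{1/2}x_j=(1-|\lambda_j|^2)^{1/2}u_j'$ for a unit vector $u_j'$. From $\|y_j\|\ge|y_jx_j|$ we get
\[
\frac{a_j}{a_{j-1}}\ge1+\frac{(1-|z_0|^2)(1-|\lambda_j|^2)}{|\lambda_j-z_0|^2}\,|u_jX_ju_j'|^2\ge1+\frac n{480}\,|u_jX_ju_j'|^2 .
\]
By \eqref{eq:PZ}, this ratio is at least $1+\frac1{960}$ with probability at least $c_1$, whatever the earlier $X_i$ are. The number of such steps thus dominates a binomial variable with at least $\sqrt p/16-1$ trials. By Chernoff's bound, $\|y\|^2\ge ne^{c_2\sqrt p}$ with probability at least $1-e^{-c_2\sqrt p}$, for an absolute $c_2>0$ and large $p$.

\emph{Step 3: the Lyapunov equation.} Let $S$ solve \eqref{eq:lyap}. Since $yT=z_0y+e$ and $\re z_0=0$,
\[
\|y\|^2=\re(yTSy^*)=\re(eSy^*)\le\|S\|_2\|y\| .
\]
Hence $\|\xi\|_2^2=\|S\|_2^2-1\ge\|y\|^2-1$, and (a) follows.

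(b) By the proof of Lemma~\ref{lem:images}(b), the norm is at most $\pi+\|T^{-1}\|_2$. A uniform point of $\St(n,p)$ is $Y(Y^TY)^{-1/2}$ with $Y$ standard Gaussian. So $\|T^{-1}\|_2\le\|Y\|_2\|(U^TY)^{-1}\|_2$. We have $\mathbb P(\|Y\|_2>3\sqrt n)\le e^{-n/2}$ \cite{DS} and $\mathbb P(\|(U^TY)^{-1}\|_2>x\sqrt p)\le2.35/x$ \cite{SST}. Conditioning on $\mathcal B_U$ at most doubles these probabilities.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}
The polar-light retraction differs from the polar factor retraction only in that $I+A$ is replaced by $e^A$ before the polar factor is taken. For $2\le p<n$, this raises the relative volume of the image from $e^{-\kappa p^2+O(p\log p)}$ to $\frac12$. For $n\ge2p$ and large $p$, it also lowers the typical norm of the inverse on its domain from at least $\sqrt n\,e^{c\sqrt p}$ to $O(\sqrt{np})$. Long tangent vectors are thus a feature of the exact inverse polar factor retraction, whichever Lyapunov solver is used.

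These statements concern the invariant measure, and we have not made the absolute constants explicit. They give no numerical prediction for a particular data set. Both inverses exist for data within distance less than $\pi/2$ of the base point. We have not decided whether $\kappa$ is monotone, whether $\sqrt p$ is the true order of the exponent in Theorem~\ref{thm:size}(a), or what that exponent is when $p<n<2p$.

\end{document}
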